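# Non-Negative Density-Matrix Policies: Optimal Hardness and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the value of blending actions can an agent collect when the blend cannot use signs? In density-matrix reinforcement learning, a unit vector $x\in\mathbb R^k$ earns $x^\top Ox$, and the best blend is a top eigenvector of $O$. Weighting reasoning paths requires $x\ge0$. The problem then becomes non-negative principal component analysis (PCA). For positive semidefinite $O$, the positive or the negative part of a top eigenvector earns at least half of the optimum. We prove that every larger constant factor is NP-hard, even when some non-negative vector is almost a top eigenvector. Consequently, testing copositivity is NP-hard with essentially the largest possible gap. The construction also locates the transition for quantum proofs with non-negative amplitudes. With constant completeness $c<1$ and soundness $s<c$, they capture NEXP if $s>c/2$ and QMA if $s<c/2$. Finally, we determine the cost of learning. An $\varepsilon$-optimal non-negative blend takes $\Theta(k^3/\varepsilon^2)$ noisy trials, and the minimax regret over $T$ rounds is $\tilde\Theta(\min\{T,k^{3/2}\sqrt T\})$.

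## 1 Introduction

Ho [1] studies an agent that chooses a unit vector $x$ and receives expected reward $x^\top Ox$. A policy matters only through the density matrix $\rho=\mathbb E[xx^\top]$, and the best policy earns $\lambda_{\max}(O)$. The motivating application consolidates $k$ reasoning paths, with weight $x_i^2$ on path $i$. An aggregator cannot use signs, so this application requires $x\ge0$. Ho observes that the eigenvalue formula can then fail if paths conflict, and that the optimum becomes harder to compute. The learning procedure in [1] is left unanalyzed. We ask how well the best non-negative blend can be computed, and how fast it can be learned.

The computational question is older than this application. It is non-negative PCA [2], and its decision version is the copositivity problem [3]. It is also the problem solved by a prover who must send a quantum state with non-negative amplitudes [4, 5]. A factor $1/2$ is easy to achieve. The strongest NP-hardness result that we know excludes only some constant factor close to $1$ [5].

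We prove three results.

- **One half is the optimal factor.** For $0\preceq O\preceq I$, it is NP-hard to tell whether the best non-negative blend earns at least $1-\varepsilon$ or at most $1/2+\varepsilon$ (Theorem 3.1). The only complexity-theoretic inputs are the PCP theorem and parallel repetition.
- **Non-negative quantum proofs have a sharp transition.** They were known to capture NEXP for one constant gap and QMA for another [5]. We show that the change occurs where the soundness equals half the completeness (Theorem 4.1).
- **Learning a non-negative blend costs as much as learning all of $O$.** It takes $\Theta(k^3/\varepsilon^2)$ trials, and adaptivity saves only a constant factor (Theorem 5.1). At fixed accuracy, $\tilde O(k^2)$ trials suffice for a signed blend [6].

The main text gives the statements and the hardness construction. The appendix contains the proofs.

## 2 Background: blends without signs

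Matrices are real, and $\|O\|$ is the operator norm. For a vector $v$, write $v=v_+-v_-$ with $v_\pm\ge0$ of disjoint supports, and put $|v|=v_++v_-$.

**Definition 2.1 (Non-negative value).** For symmetric $O$, let
$$\lambda_+(O)=\max\{x^\top Ox:\ x\ge0,\ \|x\|=1\},\qquad \mathrm{margin}_+(O)=\lambda_+(O)-\max_iO_{ii}.$$

Expected reward is linear in $\rho$, so randomizing over non-negative vectors cannot beat $\lambda_+(O)$. The margin is the gain over the best single action.

**Proposition 2.2 (Sign splitting).** *For every symmetric $O$ and every $v$,*
$$v^\top Ov=2v_+^\top Ov_++2v_-^\top Ov_--|v|^\top O|v|.\tag{1}$$
*If $O\succeq0$ and $\|v\|=1$, then one of $v_+$ and $v_-$ earns at least $\frac12v^\top Ov$ after normalization. Hence $\frac12\lambda_{\max}(O)\le\lambda_+(O)\le\lambda_{\max}(O)$.*

This standard observation gives the factor $1/2$. Our hard instances are projectors, whose value has a geometric meaning. Define the *imbalance* of $v$ by
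$$\mathrm{imb}(v)=\|v_+\|^2-\|v_-\|^2=\sum_iv_i|v_i|.$$

**Lemma 2.3 (Value of a projector).** *If $P$ is the orthogonal projector onto a nonzero subspace $L$, then*
$$\lambda_+(P)=\tfrac12+\tfrac12\max\{\mathrm{imb}(v):\ v\in L,\ \|v\|=1\}.$$

## 3 Computing a blend: one half is optimal

**Theorem 3.1 (Optimal hardness).** *For every fixed $\varepsilon\in(0,1/4)$, given a rational matrix $O$ with $0\preceq O\preceq I$, it is NP-hard to distinguish*
$$\lambda_+(O)\ge1-\varepsilon\qquad\text{from}\qquad\lambda_+(O)\le\tfrac12+\varepsilon .$$

Both ends are optimal unless P = NP. Proposition 2.2 separates any two values whose ratio exceeds $2$. Also, $\lambda_+(O)=1$ holds exactly when $\ker(I-O)$ contains a nonzero non-negative vector, which a linear program can test.

A symmetric matrix $S$ is *copositive* if $x^\top Sx\ge0$ for all $x\ge0$.

**Corollary 3.2 (Margins and copositivity).** *For every small fixed $\varepsilon>0$, the following problems are NP-hard.*

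1. *Given $0\preceq O\preceq I$, distinguish $\mathrm{margin}_+(O)=0$ from $\mathrm{margin}_+(O)\ge1/2-\varepsilon$.*
2. *Given a symmetric $S$ with $\|S\|\le1$, distinguish the case that $S$ is copositive from the case that $x^\top Sx\le-1+\varepsilon$ for some non-negative unit vector $x$.*

So the margin formula of [1] has no efficiently computable analogue for non-negative weights, even up to a constant factor, unless P = NP.

### 3.1 The construction

The PCP theorem [7] provides constants $d$ and $\delta_0>0$ for which the following problem is NP-hard. We are given Boolean constraints, each on $d$ distinct variables. Either they are simultaneously satisfiable, or every assignment violates at least a $\delta_0$ fraction. In the second case we call the system *far from satisfiable*.

Fix integers $N,B$ and a rational $p\in(0,1/2)$. They will depend only on $\varepsilon$.

**Words.** For a constraint $c$ and $s\in\mathbb F_2^d$, define
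$$\mathrm{sym}(c,s)=\begin{cases}*&\text{if }s=0,\\ \text{the $i$-th variable of }c&\text{if }s=e_i,\\ (c,s)&\text{otherwise.}\end{cases}$$
This symbol names the parity of the variables selected by $s$. For $\mathbf c=(c_1,\dots,c_N)$ and $\mathbf s=(s_1,\dots,s_N)$, let $\mathrm{word}(\mathbf c,\mathbf s)=(\mathrm{sym}(c_i,s_i))_{i\le N}$. Let $\nu$ be its distribution for independent uniform $\mathbf c$ and $\mathbf s$.

**Views and queries.** A random *view* $V$ has three independent parts. They are a uniform slot $j\in[B]$, a uniform tuple $\mathbf c$, and independent decoy words $w_b\sim\nu$ for the slots $b\ne j$.

Put $\Gamma=\mathbb F_2^{dN}\times\mathbb F_2^{B-1}$, with the last coordinates indexed by the decoy slots. For $(\mathbf s,\sigma)\in\Gamma$, the *query* $y=y_V(\mathbf s,\sigma)$ is the $B$-tuple
$$y_j=\mathrm{word}(\mathbf c,\mathbf s),\qquad y_b=\begin{cases}w_b&\text{if }\sigma_b=1,\\ \bot&\text{if }\sigma_b=0\end{cases}\quad(b\ne j).$$
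Here $\bot$ is a new blank symbol, and $|y|$ denotes the number of non-blank slots. Let $\mu$ be the distribution of $y_V(a)$ for a random view and a uniform $a\in\Gamma$. Averaging over $j$ gives
$$\frac{d\mu}{d\mu_0}(y)=\frac{2|y|}{B},\qquad\text{where }\mu_0=\bigl(\tfrac12\delta_\bot+\tfrac12\nu\bigr)^{\otimes B}.\tag{2}$$

**Tables and labels.** A *table* is a real function $f\in L^2(\mu)$. In a view $V$, it induces
$$f_V=f\circ y_V,\qquad \hat f_V(z)=\mathbb E_{a\in\Gamma}\bigl[f_V(a)(-1)^{\langle z,a\rangle}\bigr],\qquad \ell_V^2=\sum_{z\in\Gamma}\hat f_V(z)^2 .$$
Parseval's identity gives $\mathbb E\,\ell_V^2=\|f\|^2$. A *label* $z=(z',z'')\in\Gamma$ is *valid* for $V$ if each block $z'_i\in\mathbb F_2^d$ satisfies $c_i$. Validity does not depend on $z''$.

**Vectors.** Take independent random variables $\xi_z,\zeta_z$ for $z\in\Gamma$. Each $\zeta_z$ is a uniform sign. Each $\xi_z$ equals $\sqrt{(1-p)/p}$ with probability $p$ and $-\sqrt{p/(1-p)}$ otherwise. All have mean $0$ and variance $1$. Define
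$$(Jf)(V,\xi,\zeta)=\sum_{z\text{ valid}}\hat f_V(z)\,\xi_z+\sum_{z\text{ invalid}}\hat f_V(z)\,\zeta_z .$$
This is a function on a probability space of polynomial size. We regard it as a Euclidean vector by multiplying each value by the square root of its probability. Signs are unchanged, and $J$ is a linear isometry.

**Definition 3.3 (The reward operator).** Let $P$ be the orthogonal projector onto
$$L=\{Jf:\ f(y)=0\text{ whenever }|y|<B/4\}.$$

### 3.2 Why the construction works

A satisfying assignment selects one valid label in every view, and $\xi_z$ has almost all of its squared norm on the positive side.

**Lemma 3.4 (Completeness).** *If the system is satisfiable, then $\sqrt{\lambda_+(P)}\ge\sqrt{1-p}-e^{-B/16}$.*

For soundness, every vector in $L$ must be nearly balanced. We first reduce imbalance to odd power sums.

**Lemma 3.5 (Odd power sums).** *For all $p$ and $\delta>0$, there are $C,r_0$ with the following property. Let $a\ne0$ be a real vector on any finite index set, let $Z$ be a subset of the indices, and put $X=\sum_{z\in Z}a_z\xi_z+\sum_{z\notin Z}a_z\zeta_z$. Then*
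$$\bigl|\mathbb E[X|X|]\bigr|\le\delta\|a\|^2+C\sum_{\substack{3\le r\le r_0\\ r\text{ odd}}}\frac{\bigl|\sum_{z\in Z}a_z^r\bigr|}{\|a\|^{r-2}}.$$

Parallel repetition handles bounded tables.

**Lemma 3.6 (Bounded tables).** *For every $\eta>0$, there is $N$ such that the following holds for every $B$. If the system is far from satisfiable and $|h|\le1$, then $\mathbb E_V\max_{z\text{ valid}}|\hat h_V(z)|\le\eta$. An empty maximum is $0$.*

The main difficulty is that a unit vector can put all its mass on a tiny, satisfiable part of the system. The PCP theorem says nothing about such a part. The decoys address this. A query does not reveal which of its non-blank slots is $j$, so concentration in one slot usually affects a decoy. A function supported on $\{\sigma_b=1\}$ has Fourier coefficients in opposite pairs, and these cancel in every odd power sum. The next lemma extends this effect to arbitrary small sets.

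Fix an odd $r\ge3$. Choose $\mathbf s^1,\dots,\mathbf s^r$ independently and uniformly. Independently, choose $\sigma^1,\dots,\sigma^r$ uniformly subject to $\sum_i\sigma^i=0$. For a set $A$ of queries, let $q_V(A)$ be the probability that $y_V(\mathbf s^i,\sigma^i)\in A$ for every $i$.

**Lemma 3.7 (Small sets contain few odd cycles).** *If $A\subseteq\{y:|y|\ge B/4\}$, then*
$$\mathbb E_V\,q_V(A)\le4\mu(A)\bigl(2\mu(A)+1/B\bigr)^{1/(r-1)}.$$

The bound is proportional to $\mu(A)$, however small $A$ is. It can therefore be summed over all level sets of a table. It is also independent of $N$, which lets us choose $N$ last. Appendix B proves the lemmas and combines them.

## 4 Non-negative quantum proofs: a sharp transition

The class $\mathsf{QMA}^+(c,s)$ of [4, 5] has a polynomial-time quantum verifier and one witness state with non-negative amplitudes. On a yes-instance, some such witness is accepted with probability at least $c$. On a no-instance, every such witness is accepted with probability at most $s$.

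**Theorem 4.1 (Location of the transition).** *For constants $0<s<c<1$,*
$$\mathsf{QMA}^+(c,s)=\begin{cases}\mathsf{NEXP}&\text{if }s>c/2,\\ \mathsf{QMA}&\text{if }s<c/2.\end{cases}$$

The second case follows from known arguments, and the first is the new statement. Appendix C shows that a quantum verifier can measure $P$ efficiently even when the constraint system has exponential size.

## 5 Learning a blend: the minimax rates

Now $O$ is unknown, with $0\preceq O\preceq I$. In round $t$, the agent chooses a non-negative unit vector $x_t$. It observes $x_t^\top Ox_t$ plus independent standard Gaussian noise. Its regret is $\mathbb E\sum_{t\le T}(\lambda_+(O)-x_t^\top Ox_t)$. This section places no limit on computation.

**Theorem 5.1 (Sample complexity and regret).** *There are positive absolute constants $c,C,\varepsilon_0,k_0$ such that the following hold for $k\ge k_0$.*

1. *Let $\varepsilon\le\varepsilon_0$. Finding a non-negative unit vector that earns at least $\lambda_+(O)-\varepsilon$, with probability $2/3$ for every $O$, requires $ck^3/\varepsilon^2$ trials. This holds even if signed trials are allowed. Conversely, $Ck^3/\varepsilon^2$ non-adaptive, non-negative trials suffice.*
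2. *For every $T\ge1$, the minimax regret is at least $c\min\{T,k^{3/2}\sqrt T\}$ and at most $C\min\{T,k^{3/2}\sqrt{T\log(3T)}\}$.*

For signed vectors, Huang et al. [6] obtain regret $\tilde O(k^{2/5}T^{4/5})$. Their average regret is small after $\tilde O(k^2)$ rounds, whereas the non-negative problem needs $\Omega(k^3)$. The smaller action set is harder to learn by a factor of about $k$.

For the lower bound, a known part of $O$ forces every good non-negative blend to encode a codeword. The unknown part favors one codeword, too weakly for spectral methods to find it. The next lemma shows that no adaptive method finds it quickly. In it, $G$ is a Gaussian symmetric $n\times n$ matrix with $\langle Q,G\rangle\sim\mathcal N(0,\|Q\|_F^2/n)$ for all symmetric $Q$.

**Lemma 5.2 (A hidden codeword).** *There are absolute constants $\alpha,\theta_0\in(0,1)$ with the following property. Let $\theta\le\theta_0$, $\theta n\ge8$ and $\tau\ge1$. Let $u\in\{\pm n^{-1/2}\}^n$ be independent of $G$, with any $\lfloor\theta n\rfloor$ coordinates independent and uniform. Put $W=\alpha uu^\top+G$.*

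*An algorithm adaptively chooses $T\le\theta\tau^2n^3/4$ symmetric matrices with $\|Q_t\|_F\le1$. It observes each $\langle Q_t,W\rangle$ with independent $\mathcal N(0,\tau^2)$ noise, and outputs a unit vector $\hat u$. Then*
$$\Pr\bigl[\langle\hat u,u\rangle^2\ge1/2\bigr]\le2e^{-\theta n/16}.$$

Appendix D proves both results.

## 6 Related work

Murty and Kabadi [3] proved that deciding copositivity is co-NP-complete. Non-negative PCA has been analyzed on random inputs [2, 8]. The closest worst-case result is due to Bassirian, Fefferman and Marwaha [5], building on Jeronimo and Wu [4]. Their protocol with logarithmic-size witnesses gives NP-hardness for some constant gap. Miyamoto [9] studies gap amplification for two unentangled non-negative witnesses, whereas Theorem 4.1 concerns a single witness. For sparse PCA, where concentrated vectors are also an obstacle, [10] obtains hardness for every constant under the small-set expansion hypothesis.

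Several ingredients of our reduction are inherited. Linear gadgets that separate basis vectors from spread vectors appear in [11, 12]. Lemma 3.6 follows the covering argument of Khot and Saket [13]. Decoy questions go back to Feige and Kilian [14], and inequality (3) below is of Finner's type [15]. Our contribution is to use blanked decoys to force concentrated vectors to be balanced.

Signed quadratic bandits are studied in [6, 16, 17]. Blanchard, Ostrovskii and Saha [17] obtain the full-rank rate $\tilde\Theta(k^{3/2}\sqrt T)$, with a lower bound that uses an adaptive adversary. Ours uses one fixed matrix. It combines the conflict graph of [18] with a truncated likelihood argument in the spirit of [19].

## 7 Limitations

Three restrictions should be noted. First, the results are worst-case statements about the one-step model. Structured rewards can be easy, as Ho notes for non-negative off-diagonal entries. Second, $\varepsilon$ is fixed in Theorem 3.1, and the degree of the reduction grows as $\varepsilon$ shrinks. Theorem 4.1 does not cover $s=c/2$ or $c=1$. Third, the learning lower bound holds below a small constant accuracy. We do not show that its threshold is also $1/2$, and the regret bounds differ by $\sqrt{\log T}$.

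## 8 Conclusion

With signs, the best blend is an eigenvector. Without signs, splitting that eigenvector gives the best constant factor available in polynomial time, unless P = NP. Learning the true optimum takes as many trials, up to a constant, as estimating every pairwise interaction. Stronger guarantees for consolidating reasoning paths must therefore use structure in the judge's scores.

## Overview of the Appendix

Appendices A to D prove the results of Sections 2 to 5, in that order. Appendix D is independent of the hardness reduction.

## A Proofs for Section 2

**Proof of Proposition 2.2.** Identity (1) is the parallelogram law for the quadratic form. If $O\succeq0$, dropping its last term gives $v^\top Ov\le2v_+^\top Ov_++2v_-^\top Ov_-$. Since $\|v_+\|^2+\|v_-\|^2=1$, the right side is twice a weighted average of the rewards of the normalized parts. Taking $v$ to be a top eigenvector gives the last claim. ∎

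**Proof of Lemma 2.3.** We have $\|Px\|=\max\langle x,v\rangle$ over unit $v\in L$. If $v_+\ne0$, the maximum of $\langle x,v\rangle$ over non-negative unit $x$ is $\|v_+\|$. Exchanging the maxima gives $\lambda_+(P)=\max_v\|v_+\|^2$. Finally, $\|v_+\|^2=(1+\mathrm{imb}(v))/2$. ∎

## B Proofs for Section 3

**Proof of Lemma 3.4.** Fix a satisfying assignment. Give each symbol the value in $\mathbb F_2$ of the parity it names, and give $*$ and $\bot$ the value $0$. The value of a word or query is the sum of the values of its entries. Put $f(y)=(-1)^{\mathrm{value}(y)}$.

In every view, $f_V$ is a character. Its label $z$ consists of the assignment restricted to $c_1,\dots,c_N$, followed by the values of the decoys. This label is valid, so $Jf=\xi_z$ in that view. Hence $\|(Jf)_+\|^2=1-p$.

Let $x$ be the normalization of $(Jf)_+$, and let $f'=f\,\mathbf 1\{|y|\ge B/4\}$. Hoeffding's inequality gives $\|f-f'\|^2\le e^{-B/8}$. Since $Jf'\in L$ has norm at most $1$,
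$$\|Px\|\ge\langle x,Jf'\rangle\ge\sqrt{1-p}-e^{-B/16}.\qquad∎$$

**Proof of Lemma 3.5.** By homogeneity, take $\|a\|=1$. Then $|\mathbb E[X|X|]|\le1$. If the lemma fails, there is a sequence of examples with $|\mathbb E[X|X|]|>\delta$ along which $\sum_{z\in Z}a_z^r\to0$ for every odd $r\ge3$.

Hoeffding's lemma gives $\mathbb Ee^{tX}\le e^{C_pt^2}$ uniformly along the sequence. So a subsequence converges in distribution to some $X_\infty$ with a finite moment generating function. All moments converge, and so does $\mathbb E[X|X|]$.

The first cumulant of $X$ is zero. For odd $r\ge3$, its $r$-th cumulant is $\kappa_r(\xi)\sum_{z\in Z}a_z^r$, which tends to zero. Each even cumulant stays bounded. An odd moment is a sum of products of cumulants, and every product has a factor of odd order. Hence all odd moments of $X_\infty$ vanish. Its moment generating function is then even, so $X_\infty$ is symmetric. This gives $\mathbb E[X_\infty|X_\infty|]=0$, a contradiction. ∎

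**Proof of Lemma 3.6.** Consider the constraint–variable game. One prover receives a uniform constraint and must return an assignment satisfying it. The other receives a uniform variable of that constraint and must return the same value for it. The game has value at most $1-\delta_0/d$. By Raz's theorem [20], its $t$-fold parallel repetition has value at most $e^{-c_0t}$, where $c_0>0$ depends only on $d$ and $\delta_0$.

Put $N=tN'$ and split $[N]$ into $t$ groups of size $N'$. For each view, fix a valid label $z_V$ attaining the maximum in the lemma. Independently of $V$, choose a uniform position $i$ in each group and a uniform index $\iota_i\in[d]$ for it. Let $\Gamma'\le\Gamma$ be the subgroup in which $s_i\in\{0,e_{\iota_i}\}$ at every chosen position. Define
$$\beta(V,\Gamma')=\mathbb E_{a\in\Gamma'}\bigl[h_V(a)(-1)^{\langle z_V,a\rangle}\bigr],$$
with $\beta=0$ if $V$ has no valid label.

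*Step 1, covering.* Draw $\Gamma'$ and then a uniform element of it. Within one group, the density of this element relative to the uniform distribution is $\frac1{N'}\sum_i\varphi(s_i)$. Here $\varphi$ is a fixed density on $\mathbb F_2^d$, so it has mean $1$ and variance at most $2^d$. The $L^1$ distance from uniform is therefore at most $\sqrt{2^d/N'}$ per group. The groups are independent and $|h|\le1$, so
$$\bigl|\mathbb E_{\Gamma'}\beta(V,\Gamma')-\hat h_V(z_V)\bigr|\le t\sqrt{2^d/N'}.$$

*Step 2, a strategy for the repeated game.* The provers use shared randomness to choose $j$, the decoys, the $t$ positions, and the constraints at all other positions. The first prover places its $t$ constraints at the chosen positions. It now knows $V$, and answers with the corresponding blocks of $z_V$. The verifier's choices of variables supply the indices $\iota_i$.

Describe an element of $\Gamma'$ by recording, at each chosen position, whether $s_i\ne0$. In these coordinates the second prover knows $h_V$ on $\Gamma'$. Indeed, the symbol at a chosen position is either $*$ or a variable that this prover received. It samples a character of $\Gamma'$ with probability equal to the squared Fourier coefficient of this restriction. These probabilities sum to at most $1$, and the remaining probability is used arbitrarily. It answers with the $t$ bits of the character at the chosen positions.

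With probability at least $\beta(V,\Gamma')^2$, the sampled character is the restriction of $z_V$. The provers then win. Thus $\mathbb E\beta^2\le e^{-c_0t}$, and Step 1 gives
$$\mathbb E_V\max_{z\text{ valid}}|\hat h_V(z)|\le e^{-c_0t/2}+t\sqrt{2^d/N'}.$$
Choose $t$ and then $N'$ to make this at most $\eta$. ∎

**Proof of Lemma 3.7.** *Step 1, one decoy slot.* Let $w\sim\nu$, and let $(b_1,\dots,b_r)$ be an independent uniform bit string of even weight. Put $Y_i=w$ if $b_i=1$ and $Y_i=\bot$ otherwise. We claim that all non-negative functions $F_i$ satisfy
$$\mathbb E\prod_{i=1}^rF_i(Y_i)\le\prod_{i=1}^r\|F_i(Y_i)\|_{r-1}.\tag{3}$$
Set $g_i(0)=F_i(\bot)$ and $g_i(1)=\|F_i\|_{L^{r-1}(\nu)}$. Since $r$ is odd, at most $r-1$ bits equal $1$. Hölder's inequality in $w$ therefore bounds the left side by $\mathbb E\prod_ig_i(b_i)$.

Apply Hölder's inequality again with $r-1$ factors, treating $g_1(b_1)g_2(b_2)$ as one factor. The bits $b_1,b_2$ are independent, so the norm of this factor is the product of the two norms. Since $\|g_i(b_i)\|_{r-1}=\|F_i(Y_i)\|_{r-1}$, this proves (3). Different decoy slots are independent. Integrating one slot at a time extends (3) to functions of all of them.

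*Step 2, the hidden slot.* Put $\gamma=1/(r-1)$ and $\psi_j(w)=\mu_0(A\mid y_j=w)$. Condition on $j,\mathbf c,\mathbf s^1,\dots,\mathbf s^r$, and write $w^i=\mathrm{word}(\mathbf c,\mathbf s^i)$. By (3) and the AM–GM inequality, the probability that all $r$ queries lie in $A$ is at most
$$\prod_i\psi_j(w^i)^\gamma\le\frac1r\sum_i\psi_j(w^i)^{1+\gamma}.$$
Each $w^i$ has distribution $\nu$ and is independent of $j$. Hence $\mathbb E\,q_V(A)\le\mathbb E\,\psi^{1+\gamma}$, where $\psi=\psi_j(w)$ for a uniform $j$ and $w\sim\nu$.

Write $m=\mu_0(A)$. The functions $\psi_j(y_j)-m$ are projections of $\mathbf 1_A$ onto mutually orthogonal subspaces of $L^2(\mu_0)$. Their squared norms therefore sum to at most $m$. Since $\nu$ is at most twice the marginal of $\mu_0$, we get $\mathbb E\psi\le2m$ and $\mathbb E\psi^2\le2m(m+1/B)$. By Hölder's inequality,
$$\mathbb E\psi^{1+\gamma}\le(\mathbb E\psi)^{1-\gamma}(\mathbb E\psi^2)^\gamma\le2m(m+1/B)^\gamma.$$
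Finally, (2) and the assumption on $A$ give $m\le2\mu(A)$. ∎

**Proof of Theorem 3.1.** Suppose that the system is far from satisfiable. Let $f$ be a table of norm $1$ supported on $\{|y|\ge B/4\}$. For odd $r\ge3$, define
$$D_r(V)=\ell_V^{\,2-r}\Bigl|\sum_{z\text{ valid}}\hat f_V(z)^r\Bigr|,$$
with $D_r(V)=0$ if $\ell_V=0$. Apply Lemma 3.5 in each view with $\delta=\varepsilon/2$. This gives
$$\mathrm{imb}(Jf)\le\varepsilon/2+C\sum_{3\le r\le r_0,\ r\text{ odd}}\mathbb E\,D_r(V).\tag{4}$$
We bound each term using parameters $H,K\ge1$ and a power of two $M$.

*Step 1, views with $\ell_V<M$.* Since $r-1\ge2$, we have $D_r(V)\le\ell_V\max_{z\text{ valid}}|\hat f_V(z)|$. Write $f=Hh+f'$, where $f'=f\,\mathbf 1\{|f|>H\}$ and $|h|\le1$. Every Fourier coefficient of $f'_V$ has magnitude at most $\mathbb E_a|f'_V(a)|\le\ell_V^2/H$. Lemma 3.6 now gives
$$\mathbb E\bigl[D_r(V)\,\mathbf 1\{\ell_V<M\}\bigr]\le MH\eta+M^3/H.\tag{5}$$

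*Step 2, one view with $\ell_V\ge M$.* Write $\ell=\ell_V$, and let $2^n\le\ell<2^{n+1}$. Define
$$g=f_V\,\mathbf 1\{\ell/K\le|f_V|\le K\ell\},\qquad A_n=\{y:\ 2^n/K\le|f(y)|\le2^{n+1}K\}.$$
We have $\mathbb E_a|f_V-g|\le2\ell/K$, so $|\hat f_V(z)-\hat g(z)|\le2\ell/K$ for every $z$. The inequality $|a^r-b^r|\le r|a-b|(|a|^{r-1}+|b|^{r-1})$ and Parseval's identity give
$$\sum_z\bigl|\hat f_V(z)^r-\hat g(z)^r\bigr|\le4r\ell^r/K.\tag{6}$$

Let $\tilde g(z',\sigma)=\mathbb E_{\mathbf s}[g(\mathbf s,\sigma)(-1)^{\langle z',\mathbf s\rangle}]$. For each $z'$, orthogonality of characters gives
$$\sum_{z''}\hat g(z',z'')^r=\mathbb E_{\sigma^1+\dots+\sigma^r=0}\prod_{i=1}^r\tilde g(z',\sigma^i).$$
Validity depends only on $z'$, so we may sum this identity over the valid $z'$. Apply Hölder's inequality in $z'$, the bound $\|\cdot\|_{\ell_r}\le\|\cdot\|_{\ell_2}$, and Parseval's identity in $\mathbf s$. We obtain
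$$\Bigl|\sum_{z\text{ valid}}\hat g(z)^r\Bigr|\le\mathbb E_{\sigma^1+\dots+\sigma^r=0}\prod_i\bigl(\mathbb E_{\mathbf s}\,g(\mathbf s,\sigma^i)^2\bigr)^{1/2}\le(K\ell)^r\sqrt{q_V(A_n)}.$$
The last step uses $|g|\le K\ell\,\mathbf 1\{y_V\in A_n\}$ and Jensen's inequality. Combining this with (6) and $\sqrt q\le K^{-r-1}+K^{r+1}q$ yields
$$D_r(V)\le(4r+1)\ell_V^2/K+K^{2r+1}4^{n+1}q_V(A_n).\tag{7}$$

*Step 3, summing the scales.* For $2^n\ge M$, Markov's inequality gives $\mu(A_n)\le K^2/M^2$. Also,
$$\sum_n4^n\mu(A_n)\le\mathbb E_\mu\sum_{n:\,2^n\le K|f|}4^n\le\tfrac43K^2.$$
Each $A_n$ lies in the support of $f$, so Lemma 3.7 applies to it. Bound the last term of (7) by its sum over all $n$ with $2^n\ge M$, and take expectations. Then
$$\mathbb E\bigl[D_r(V)\,\mathbf 1\{\ell_V\ge M\}\bigr]\le\frac{4r+1}K+22K^{2r+3}\Bigl(\frac{2K^2}{M^2}+\frac1B\Bigr)^{1/(r-1)}.\tag{8}$$

*Step 4, the parameters.* Fix $p\le\varepsilon/4$, which determines $C$ and $r_0$. Choose $K$, and then $M$ and $B$, so that (8) is at most $\varepsilon/(4Cr_0)$ for all odd $3\le r\le r_0$. Take $B$ large enough that Lemma 3.4 also gives $\lambda_+(P)\ge1-\varepsilon/2$ for satisfiable systems. Next choose $H$, and then $\eta$, so that (5) is at most $\varepsilon/(4Cr_0)$. Lemma 3.6 supplies $N$.

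Now (4) gives $\mathrm{imb}(Jf)\le\varepsilon$. By Lemma 2.3, $\lambda_+(P)\le1/2+\varepsilon/2$ for systems that are far from satisfiable.

All parameters are constants. In polynomial time we can therefore compute a rational symmetric $P'$ with $\|P'-P\|\le\varepsilon/8$, where we may assume that $\varepsilon$ is rational. The matrix $O=(P'+\frac\varepsilon8I)/(1+\frac\varepsilon4)$ satisfies $0\preceq O\preceq I$ and $\|O-P\|\le\varepsilon/2$. ∎

**Proof of Corollary 3.2.** Take $O$ from Theorem 3.1 with parameter $\delta=\varepsilon/6$.

If some $O_{ii}>1/2+\delta$, we are in the high-value case. We then output the $2\times2$ matrix with all entries $1/2$, whose margin is $1/2$. Otherwise, add an uncoupled action with reward $1/2+\delta$. The margin is then $0$ in the low-value case and at least $1/2-2\delta$ in the high-value case.

For the second part, take $S=I-2O/(1+2\delta)$, so that $\|S\|\le1$. In the low-value case, $S$ is copositive. In the high-value case, some non-negative unit vector has $x^\top Sx\le1-2(1-\delta)/(1+2\delta)\le-1+6\delta$. ∎

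## C Proof for Section 4

**Proof of Theorem 4.1.** *The case $s<c/2$.* Let $\Pi$ be the acceptance operator of a verifier. Running its circuit or the complex conjugate circuit with equal probability gives the real acceptance operator $O=(\Pi+\overline\Pi)/2\succeq0$. Acceptance probabilities of real witnesses are unchanged. By Proposition 2.2, $\lambda_{\max}(O)$ is at least $c$ on yes-instances and at most $2s<c$ on no-instances. So the problem is in QMA.

Conversely, QMA has verifiers whose honest witnesses are uniform superpositions over subsets, with soundness against all states [21]. Parallel repetition makes their error an arbitrarily small constant, and the honest witnesses remain non-negative.

*The case $s>c/2$.* A NEXP machine can guess the witness to sufficient precision and simulate the verifier.

For the converse, we use the doubly explicit PCP theorem of [4]. It reduces every NEXP language to a constraint system as in Section 3.1, of exponential size and with constant $d$ and $\delta_0$. In polynomial time one can evaluate a constraint, list its variables, and count the constraints containing a given variable. One can also convert, in either direction, between such a constraint and its index in that variable's list. Constraints on fewer than $d$ variables are padded with fresh ones.

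The analysis in Appendix B does not depend on the size of the system. It remains to measure $P$ efficiently.

Let $E$ send a symbol to the uniform superposition over the pairs $(c,s)$ that produce it. To implement $E$, prepare a uniform index into the list of these pairs. Then apply the bijection from (symbol, index) to $(c,s)$, which is efficient in both directions. Inverting $E^{\otimes N}$ on the uniform superposition prepares $\sum_w\sqrt{\nu(w)}\,|w\rangle$.

Encode a table as $\sum_y\sqrt{\mu(y)}f(y)|y\rangle$. Starting from $|y\rangle$, perform these steps coherently.

1. Choose $j$ uniformly among the non-blank slots, and apply $E^{\otimes N}$ to slot $j$.
2. Record in $\sigma$ which other slots are non-blank. Replace each blank by $\sum_w\sqrt{\nu(w)}\,|w\rangle$.
3. Apply the Hadamard transform to $(\mathbf s,\sigma)$.
4. Map each label $z$ to the unit vector representing $\xi_z$ if it is valid, and $\zeta_z$ otherwise.

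The first two steps generate exactly the conditional distribution of $(V,\mathbf s,\sigma)$ given $y$, and they leave no copy of $y$. After the third step, the state is $\sum_{V,z}\sqrt{\Pr[V]}\,\hat f_V(z)|V,z\rangle$. The fourth step is an isometry of constant size, controlled by the efficiently computable validity pattern. So the circuit implements $J$ to any constant precision.

The verifier runs this circuit backward. It accepts if the ancillas are zero and the remaining register holds a well-formed query with $|y|\ge B/4$. This measures $P$, and gives completeness $1-\varepsilon$ and soundness $1/2+\varepsilon$.

Finally, choose a dyadic $\kappa$ with $c<\kappa<\min\{1,2s\}$, and reject outright with probability $1-\kappa$. For small $\varepsilon$, the completeness is at least $c$ and the soundness is at most $s$. ∎

## D Proofs for Section 5

**Proof of Lemma 5.2.** Let $q$ be the largest even integer at most $\theta n/2$. Then $q\ge\theta n/4$. Operators below act on symmetric matrices with the Frobenius inner product.

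*Step 1, a fixed operator.* We claim that there is an absolute $C_1\ge1$ such that, whenever $0\preceq\mathcal K\preceq I$ and $\operatorname{Tr}\mathcal K\le qn$,
$$\Pr\bigl[\langle uu^\top,\mathcal K(uu^\top)\rangle\ge C_1q/n\bigr]\le e^{-q}.\tag{9}$$
Put $Z=\|\mathcal K^{1/2}(uu^\top)\|_F$. Since $Z^q$ is a polynomial in $u$ of degree $2q\le\theta n$, we may compute its expectation with fully independent signs. Take these to be the signs of a uniformly random unit vector $v$.

Let $\mathrm{off}(\cdot)$ delete the diagonal, and put $F(v)=\|\mathcal K^{1/2}\mathrm{off}(vv^\top)\|_F$. For $i\ne j$, we have $\mathbb E[v_iv_j\mid u]=\frac2\pi u_iu_j$. The diagonal of $uu^\top$ has Frobenius norm $n^{-1/2}$. So Jensen's inequality gives
$$\|Z\|_q\le n^{-1/2}+\tfrac\pi2\|F\|_q.$$
The coordinates $\sqrt2v_iv_j$, $i<j$, are centered and uncorrelated, with variance at most $2/n^2$. Hence $\mathbb EF^2\le2\operatorname{Tr}\mathcal K/n^2\le2q/n$. The function $F$ is $2$-Lipschitz on the sphere. Lévy's concentration inequality therefore gives $\|F\|_q\le\|F\|_2+O(\sqrt{q/n})$. Thus $\|Z\|_q=O(\sqrt{q/n})$, and Markov's inequality proves (9).

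Set $\alpha^2=1/(4C_1)$, $\theta_0=1/(2C_1)$ and $a_*=C_1q/n$. Then $1/n\le a_*\le1/4$.

*Step 2, the likelihood ratio.* Let $\mathbb P_u$ be the law of the transcript for a fixed $u$, and let $\mathbb P_0$ be its law when $W=G$. The transcript includes the algorithm's random seed. After $t$ observations, the posterior of $W$ under either law is Gaussian with covariance
$$\Sigma_t=\Bigl(nI+\tau^{-2}\sum_{i\le t}Q_i\otimes Q_i\Bigr)^{-1}.$$
For the same transcript, the two posterior means differ by $n\alpha\,\Sigma_t(uu^\top)$.

Put $\mathcal K_t=I-n\Sigma_t$ and $a_t=\langle uu^\top,\mathcal K_t(uu^\top)\rangle$. The operators $\mathcal K_t$ increase with $t$ and lie between $0$ and $I$. They satisfy $\operatorname{Tr}\mathcal K_T\le T/(n\tau^2)\le qn$.

Given the past, observation $t$ has variance $s_t^2=\tau^2+\langle Q_t,\Sigma_{t-1}Q_t\rangle$ under both laws. Its means differ by $s_t\delta_t$, where
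$$\delta_t=n\alpha\,\langle uu^\top,\Sigma_{t-1}Q_t\rangle/s_t.$$
The Sherman–Morrison formula gives $\delta_t^2=n\alpha^2(a_t-a_{t-1})$. Since $\|\Sigma_{t-1}\|\le1/n$ and $s_t\ge1$, we also get $a_t-a_{t-1}\le1/n$. The likelihood ratio is
$$\Lambda_t=\exp\sum_{i\le t}\bigl(\delta_ig_i-\delta_i^2/2\bigr),$$
where the $\delta_i$ are predictable and each $g_i$ is conditionally standard Gaussian under $\mathbb P_0$.

*Step 3, stopping.* For a fixed $u$, let $t_*$ be the first time with $a_t\ge a_*$, or $T$ if there is none. Then $a_{t_*}\le2a_*$, so
$$\sum_{t\le t_*}\delta_t^2\le2n\alpha^2a_*=q/2.$$
The process $\Lambda_t^2\exp(-\sum_{i\le t}\delta_i^2)$ is a $\mathbb P_0$-martingale. Hence $\mathbb E_0\Lambda_{t_*}^2\le e^{q/2}$.

Let $\mathcal E_u$ be the event that either $a_{t_*}\ge a_*$, or $t_*=T$ and $\langle\hat u,u\rangle^2\ge1/2$. This event is determined at time $t_*$, and it contains the success event. It implies that $a_T\ge a_*$ or $\langle\hat u,u\rangle^4\ge a_*$.

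Under $\mathbb P_0$, the transcript is independent of $u$. Apply (9) to $\mathcal K_T$ and to the rank-one projector onto $\hat u\hat u^\top$. This gives $\mathbb E_u\mathbb P_0(\mathcal E_u)\le2e^{-q}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_u\mathbb P_u(\mathcal E_u)=\mathbb E_u\mathbb E_0[\Lambda_{t_*}\mathbf 1_{\mathcal E_u}]\le e^{q/4}\sqrt{2e^{-q}}\le2e^{-\theta n/16}.\qquad∎$$

**Proof of Theorem 5.1.** *Step 1, a sparse code.* Take $\alpha$ from Lemma 5.2, and fix an integer $D>600/\alpha^2$. Gallager [22] shows that there is $\theta>0$ with the following property. For all large multiples $n$ of $D$, some binary $(3n/D)\times n$ matrix has three ones per column, $D$ ones per row, and any $\lfloor\theta n\rfloor$ columns linearly independent over $\mathbb F_2$. We may assume $\theta\le\theta_0$. Let $n$ be the largest multiple of $D$ with $8n\le k$.

Create one action $(a,z)$ for each column $a$ and each assignment $z\in\mathbb F_2^3$ to its three rows. Join two actions if they assign different values to a common row. This graph has degree at most $24D$. Let $A$ be its adjacency matrix, and let $\mathbf 1$ be the indicator of its $8n$ vertices. Pad all vectors and matrices with zeros to dimension $k$.

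For an assignment $\omega$ to all rows, let $x_\omega$ be the normalized indicator of the $n$ actions that agree with it. Define
$$(Rx)_a=\sum_z(-1)^{z_1+z_2+z_3}x_{a,z},\qquad u_\omega=Rx_\omega\in\{\pm n^{-1/2}\}^n.$$
Then $\|R\|^2=8$. For uniform $\omega$, any $\lfloor\theta n\rfloor$ coordinates of $u_\omega$ are independent and uniform.

*Step 2, good blends encode codewords.* Fix $\beta>0$ with $\beta+384\sqrt\beta\le\alpha/5$, and put
$$O_0=\mathbf 1\mathbf 1^\top/n-8(1+\beta^{-2})A.$$
Every $x_\omega$ earns $1$ under $O_0$.

Given a non-negative unit vector $x$, keep each vertex whose entry is strictly larger than the entries of all its neighbors. The kept vertices form an independent set, so they agree with some assignment $\omega=\omega(x)$. Every discarded vertex $i$ satisfies $x_i^2\le x_i(Ax)_i$. By the Cauchy–Schwarz inequality,
$$\mathbf 1^\top x/\sqrt n\le\langle x,x_\omega\rangle+\sqrt{8\,x^\top Ax}.$$
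Squaring and using $(a+b)^2\le(1+\beta^2)a^2+(1+\beta^{-2})b^2$ gives
$$x^\top O_0x\le(1+\beta^2)\langle x,x_\omega\rangle^2.\tag{10}$$

*Step 3, planting a codeword.* Draw $\omega^*$ uniformly. Put $u=u_{\omega^*}$, $W=\alpha uu^\top+G$ and $O'=O_0+\beta R^\top WR$.

Call $G$ *good* if $\|G\|\le3$ and $|u_\omega^\top Gu_\omega|\le\alpha/10$ for every $\omega$. The first condition holds with probability tending to $1$ by the standard Gaussian norm bound. The second fails with probability at most $2\cdot2^{3n/D}e^{-n\alpha^2/200}$, which tends to $0$. For good $G$, we have $\|R^\top WR\|\le32$ and $\|O'\|\le C_2$, where $C_2\ge1$ is an absolute constant. The vector $x_{\omega^*}$ shows that $\lambda_+(O')\ge1+0.9\alpha\beta$.

Suppose that $G$ is good and that a non-negative unit vector $x$ earns at least $\lambda_+(O')-\alpha\beta/10$. With $\omega=\omega(x)$, inequality (10) gives $1-\langle x,x_\omega\rangle^2\le33\beta$. So $xx^\top-x_\omega x_\omega^\top$ has trace norm at most $12\sqrt\beta$. Hence
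$$1+0.8\alpha\beta\le x^\top O'x\le1+\beta^2+\beta\bigl(\alpha\langle u_\omega,u\rangle^2+0.1\alpha+384\sqrt\beta\bigr).$$
By the choice of $\beta$, this forces $\langle u_{\omega(x)},u\rangle^2\ge1/2$.

*Step 4, the lower bounds.* For $\Delta\in(0,1]$, use the reward operator
$$O=\tfrac12I+\frac{\Delta}{2C_2}O'.$$
It satisfies $0\preceq O\preceq I$ when $G$ is good. Trying a unit vector $x$, signed or not, is equivalent to observing $\langle Q,W\rangle$ with $Q=Rxx^\top R^\top/8$. The noise level is $\tau=C_2/(4\beta\Delta)\ge1/\Delta$.

Put $\varepsilon_0=\alpha\beta/(20C_2)$, and suppose that $T\le\theta n^3/(4\Delta^2)$. Apply Lemma 5.2 with $\hat u=u_{\omega(x)}$, where $x$ is the agent's output. By Step 3, the probability that $G$ is good and $x$ is $\varepsilon_0\Delta$-optimal tends to $0$ with $n$. So for large $k$, there is an admissible $O$ on which the agent succeeds with probability at most $1/2$.

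Taking $\Delta=\varepsilon/\varepsilon_0$ proves the lower bound in part 1. For part 2, take $\Delta=\min\{1,\sqrt{\theta n^3/(4T)}\}$, and let the output be a uniformly chosen action among those played. The regret is then at least $\varepsilon_0\Delta T/2$.

*Step 5, the upper bounds.* The action $e_i$ earns $O_{ii}$, and $(e_i+e_j)/\sqrt2$ earns $O_{ij}+(O_{ii}+O_{jj})/2$. Estimate each entry from $m$ fresh trials of each of the at most three actions involved. The symmetric matrix $\hat O-O$ has independent centered Gaussian entries on and above the diagonal, with variance at most $3/(2m)$. Hence $\mathbb E\|\hat O-O\|=O(\sqrt{k/m})$. A non-negative maximizer for $\hat O$ is $2\|\hat O-O\|$-optimal for $O$. Taking $m$ to be a large multiple of $k/\varepsilon^2$ proves part 1.

For regret, take a $1/T$-net of the non-negative unit vectors with at most $(3T)^k$ points. Restricting to the net costs at most $2$ in total. The reward is linear in the features $xx^\top$, which have dimension at most $k^2$. For a linear bandit with $K$ actions in dimension $d'$, phased elimination has expected regret $O(\sqrt{d'T\log(KT)})$ [23, Theorem 22.1]. Here this is $O(k^{3/2}\sqrt{T\log(3T)})$. The regret is also at most $T$. ∎
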